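\documentclass[preprint,11pt,sort&compress]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\key}{\operatorname{key}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Feedback Rounds and Computation in Constrained Product Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Can computation take the place of feedback? We study a product decision with $K$ blocks, $m$ nonbaseline labels per block, arbitrary effects, and a constraint on the final assignment. The goal is loss at most $\varepsilon$ with probability $1-\delta$. Put $N=Km$, $H=\log(em)$, $h=\log(1/\delta)$ and $\chi=\sigma^2K^2/\varepsilon^2\ge1$ for noise proxy $\sigma^2$. For every constraint equipped with a linear optimizer, a polynomial-time algorithm with $B$ batches uses $O(N\chi\max\{1,H/B^2,h/K\})$ settings. If nonuniformly secure one-way functions exist, the term $H/B^2$ is optimal for polynomial time in the bit model. For each $B\le\sqrt H$ it is necessary on a class of constraints with $K=\Theta(Bm^{1/4})$ and a polynomial-time optimizer. The lower bound is unconditional for algorithms that see the constraint only through polynomially many optimizer calls. With Gaussian noise and fixed confidence, unlimited computation attains on the same class the iterated-logarithm rate of the unconstrained problem. Thus order $\sqrt{\log m}$ batches are needed in polynomial time where $\log^*m+O(1)$ suffice statistically. On a second class, with single-cell queries and the same hardness assumption, the gap is polynomial both in batches and in cost.
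\end{abstract}
\end{frontmatter}

\section{Introduction}
A choice in one part of a decision can rule out choices in another. Suppose that the labels selected in a first set of blocks determine which labels are allowed in a second. Until the first set is solved, a learner does not know which promising labels in the second deserve more measurements. It can wait for another batch. Alternatively, it may notice that the observed effects in the second set fit only one pattern of allowed labels. That shortcut saves the batch, but finding the pattern may require an exhaustive search.

We determine how much this matters for a product decision with $K$ blocks and $m$ nonbaseline labels each. Write $N=Km$, $H=\log(em)$, $h=\log(1/\delta)$ and $\chi=\sigma^2K^2/\varepsilon^2\ge1$. When every block may be active and every assignment is feasible, Peng and Yang \cite[Theorem~4]{pengyang} proved that the minimax number of settings with $B$ batches is
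\begin{equation}\label{eq:product}
 \Theta\bigl(N\chi\max\{L_{B-1}(H),h/K\}\bigr),\qquad m\ge2,\quad h\ge\log16 .
\end{equation}
Here $L_0(u)=u$ and $L_{j+1}(u)=\max\{1,\log L_j(u)\}$. Their algorithm runs in polynomial time. Each batch removes a logarithm, and $\log^*m+O(1)$ batches reach the fully adaptive rate.

Now restrict the final assignment to a set over which linear optimization is easy. We show that polynomial time always suffices for the cost
\[
 O(N\chi V_B),\qquad V_B=\max\{1,H/B^2,h/K\}
\]
(Theorem~\ref{thm:upper}). No such constraint raises the fully adaptive order, and $\lceil\sqrt H\rceil$ batches reach it.

The slower decay in $B$ is a cost of bounded computation. Assuming one-way functions, we construct constraints with $K=\Theta(Bm^{1/4})$ on which every polynomial-time learner pays the factor $H/B^2$. At fixed confidence and under Gaussian noise, a learner without a time limit pays only $L_{B-1}(H)$ on the same constraints (Theorem~\ref{thm:lower}). Both the offline problem and the fully adaptive problem are therefore easy. The computational obstacle appears only when feedback is limited.

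The gap is not confined to logarithmic factors. On a second class, with $\chi=\sqrt m$ and single-cell queries, three batches and $O(N\log^3N)$ settings suffice. A polynomial-time learner attains that cost with $B+3$ batches, where $B=\lfloor m^{1/20}\rfloor$. With $B$ batches it needs $\Omega(Nm^{1/4})$ settings, again assuming one-way functions (Theorem~\ref{thm:poly}).

\subsection{Related work}
Iterated logarithms in limited-round selection go back to Agarwal, Agarwal, Assadi, and Khanna \cite{agarwal}. Our measurement model and the rank elimination in Section~\ref{sec:rank} come from \cite{pengyang}. Chen, Lin, King, Lyu, and Chen \cite{chen14} introduced combinatorial pure exploration with an optimization oracle. Carlsson, Basu, Johansson, and Dubhashi \cite{carlsson} give instance-dependent bounds when the final decision is constrained. Maiti, Xu, and Jamieson \cite{maiti} exhibit a polynomial advantage of adaptation in linear bandits. That advantage is statistical. The separations below compare learners with different running times.

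The adaptive order $N\chi(1+h/K)$ was obtained for top-$K$ selection by Zhou, Chen, and Li \cite{zhou}. Chen, Gupta, and Li \cite{cgl} obtained it for matroids up to an additive term. They left the remaining parameter range open and asked about paths and matchings. They also noted that the regret bound of \cite{abl} gives expected loss $\varepsilon$ at cost $O(N\chi)$, with feedback after every assignment tested. Theorem~\ref{thm:upper} removes the additive term, covers every set family, and bounds the number of batches.

Decatur, Goldreich, and Ron \cite{dgr} used one-way functions to separate computational from statistical sample complexity in passive learning. We borrow their device of a code that corrects errors and hides its content from partial inspection. Recovering a key from an approximate word is also the idea of fuzzy extractors \cite{fuzzy}, and our sequence of stages is a form of pointer chasing \cite{nw}. The additional task here is to keep exact linear optimization easy and the statistical cost low for all effect vectors. Prices that rise with accumulated load are standard in online primal--dual algorithms \cite{bn}. We use them to control the reuse of noisy estimates.

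\section{Model and performance criteria}
Each block $i\in[K]$ has a baseline label $0$ and $m$ other labels. A \emph{cell} is a block together with a nonbaseline label. A query is an assignment $x$ with at most $b$ nonbaseline labels, and it returns
\[
 Y=\mu_0+\sum_{i=1}^K\theta_{i,x_i}+\xi,\qquad \theta_{i,0}=0 .
\]
The intercept and the effects $\theta\in\mathbb R^N$ are unknown and unrestricted. Given the past, the noise satisfies $\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. \emph{Gaussian noise} means independent $\mathcal N(0,\sigma^2)$ errors. A query costs one \emph{setting} per nonbaseline label. A \emph{pair} is a single-cell reading minus a baseline reading. It costs one setting and has noise proxy $2\sigma^2$.

The output must lie in a nonempty set $\X$ of assignments, while queries need not. Identify an assignment with the indicator vector of its cells. The loss of $\widehat x$ is $\max_{x\in\X}\ip{\theta}{x-\widehat x}$. An algorithm is PAC if this loss is at most $\varepsilon$ with probability at least $1-\delta$ for every $\theta$. Its \emph{cost} is its largest expected number of settings. A $B$-batch algorithm fixes all queries of a batch, called its \emph{plan}, before seeing any of their readings.

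An \emph{optimizer} returns a maximizer over $\X$ of a given rational linear function. Polynomial time refers to bit operations and is measured in $N$, $\chi$ and $h$. Readings are supplied to polynomially many bits. We suppress this rounding, which affects only constants. A quantity is \emph{negligible} if it is $m^{-\omega(1)}$.

Our hardness assumption, denoted (OWF), is that some polynomial-time function is one-way against polynomial-size circuits. By \cite{hill}, it gives for every fixed $a$ a polynomial-time generator from $\kappa$ bits to $\kappa^a$ bits. Every polynomial-size circuit family has advantage $\kappa^{-\omega(1)}$ in distinguishing its output on a uniform seed from a uniform string.

\section{Main results}
\begin{theorem}[Polynomial-time cost under any constraint]\label{thm:upper}
Let $\chi\ge1$, $h\ge\log16$ and $B\ge1$. For every $\X$, a PAC algorithm with at most $B$ batches uses $O(N\chi V_B)$ settings on every path. It takes only pairs and runs in polynomial time with $O(m\min\{B,\sqrt H\})$ optimizer calls. The same holds for every family of subsets of size at most $K$ of $N\ge K$ cells, with $m=N/K$. The constants are absolute.
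\end{theorem}

In the next statements $m$ is even and tends to infinity. A class of constraint sets is \emph{tractable} if its members have descriptions of polynomial length from which one polynomial-time algorithm serves as the optimizer. The learner receives the description. Its cost on a class is its largest cost on a member. Lower bounds hold for all sufficiently large $m$, with a starting point that may depend on the learner.

\begin{theorem}[Cost of bounded computation]\label{thm:lower}
Assume \textup{(OWF)}. Let the noise be Gaussian, $\delta=1/16$, $1\le\chi\le m^{O(1)}$ and $1\le B\le\sqrt H$, and let $b\ge1$ be arbitrary. There is a tractable class with $K=4B\lceil m^{1/4}\rceil$ and the following properties.
\begin{enumerate}[label=\arabic*)]
\item For every $B'\ge1$, some $B'$-batch PAC algorithm has cost $O(N\chi L_{B'-1}(H))$ on the class.
\item Every polynomial-time $B$-batch algorithm that is PAC on the class has cost $\Omega(N\chi H/B^2)$.
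\end{enumerate}
\end{theorem}

\begin{corollary}[Worst-case law]\label{cor:law}
Retain the dimensions and noise of Theorem~\ref{thm:lower} and allow $\log16\le h\le m^{O(1)}$. Under \textup{(OWF)}, the optimal polynomial-time $B$-batch cost on the worst tractable class is $\Theta(N\chi V_B)$. Without any assumption, the same order is optimal among algorithms of any running time that are PAC for every $\X$ and access $\X$ through at most $2^{m^{1/8}/2}$ optimizer and membership calls.
\end{corollary}

In particular, no batch allowance $o(\sqrt{\log m})$ gives cost $O(N\chi)$ in polynomial time on all tractable classes, if (OWF) holds.

\begin{theorem}[A polynomial gap]\label{thm:poly}
Assume \textup{(OWF)}. Let the noise be Gaussian, $\delta=1/16$, $b=1$, $\chi=\sqrt m$ and $1\le B\le m^{1/10}$. There is a tractable class with $K=\Theta(Bm)$ and the following properties.
\begin{enumerate}[label=\arabic*)]
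\item A three-batch PAC algorithm has cost $O(N\log^3N)$ on the class. So does a polynomial-time PAC algorithm with $B+3$ batches.
\item Every polynomial-time $B$-batch algorithm that is PAC on the class has cost $\Omega(N\sqrt m/B^5)$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:prices} proves Theorem~\ref{thm:upper}. Section~\ref{sec:family} builds both classes by one construction. Sections~\ref{sec:hard} and~\ref{sec:easy} give their lower and upper bounds.

\section{Where the square enters}\label{sec:prices}
Rescale the effects so that $\varepsilon=102K$. Then $\sigma^2=O(\chi)$. Write $V=V_B$, so that $KV\ge h$. A \emph{level-$\ell$ estimate} of a cell averages $\lceil2\sigma^2V4^\ell\rceil$ consecutive fresh pairs. Its error is $2^{-\ell}V^{-1/2}Z$, where $Z$ is sub-Gaussian with proxy one given the past.

Fresh level-zero estimates of all cells cost $O(N\chi V)$. They give the value of a prespecified assignment with error proxy $K/V$. That error exceeds $3K$ in magnitude with probability at most
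\begin{equation}\label{eq:valid}
 2e^{-9KV/2}.
\end{equation}
There are at most $e^{KH}$ assignments. If $B=1$, then $V\ge H$, and a union bound with one optimizer call proves the theorem. More than $\lceil\sqrt H\rceil$ batches do not change $V$. We may therefore assume $2\le B\le\lceil\sqrt H\rceil$. Put $B_0=B-1$.

\subsection{Loads and prices}
The algorithm computes points $x^1,\ldots,x^{B_0}$ in the convex hull of $\X$. Cell $e$ has \emph{load}
\[
 y_e^0=1,\qquad y_e^t=y_e^{t-1}+\frac m{B_0}x_e^t .
\]
Its level in step $t$ is $\ell=\lfloor\log_4y_e^{t-1}\rfloor$. Batch $t$ takes an estimate at this level unless one has already been taken. Call that estimate $\widehat\theta_e^t$. The price of the cell at load $y$ is
\[
 P_e^t(y)=4+4\min\{4^{-\ell}y,\ 2^{-\ell}B\}.
\]
After batch $t$, choose $x^t$ so that the resulting prices $p_e^t=P_e^t(y_e^t)$ satisfy
\begin{equation}\label{eq:gap}
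 \max_{x\in\X}\ip{\widehat\theta^t-p^t}{x-x^t}\le K .
\end{equation}
The left side is the Frank--Wolfe gap at $x^t$ of the concave function
\[
 x\longmapsto\sum_e\int_0^{x_e}\bigl(\widehat\theta_e^t-P_e^t(y_e^{t-1}+mu/B_0)\bigr)\,du .
\]
For a gradient with Lipschitz constant $\Lambda$ on a domain of diameter $d$, the first $j\ge2$ Frank--Wolfe iterates include one with gap $O(\Lambda d^2/j)$ \cite[Theorem~2]{jaggi}. Here $\Lambda\le4m$ and $d^2\le2K$. Thus $O(m)$ optimizer calls give $x^t$ as an explicit convex combination of assignments.

The final loads sum to at most $2N$. All estimates of cell $e$ together cost $O(\chi Vy_e^{B_0})$, which proves the pathwise setting bound.

\subsection{Loss of the average}
Fix an optimal assignment $x^*$. By \eqref{eq:gap},
\begin{equation}\label{eq:three}
 \ip{\theta}{x^*-x^t}\le K+\ip{p^t}{x^*}
 +\ip{\theta-\widehat\theta^t}{x^*}
 +\ip{\widehat\theta^t-\theta-p^t}{x^t}.
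\end{equation}
We bound the average over $t$ of each inner product on the right.

If step $t$ leaves the level of a cell unchanged, then $4^{-\ell}y_e^t<4$ and $p_e^t\le20$. Otherwise $p_e^t\le4+4B2^{-\ell}$, and this happens at most once for each $\ell$. The average price is therefore at most $20+8B/B_0\le36$. The first inner product averages at most $36K$.

The second averages at most
\[
 S_1=V^{-1/2}\sum_{e\in x^*}\sum_\ell2^{-\ell}|Z_{e,\ell}|,
\]
where sums run over the estimates actually taken. By Jensen's inequality, the conditional expectation of $\exp(2^{-\ell}\sqrt V|Z|)$ is at most $(2e^{V/2})^{2^{-\ell}}$. Conditioning in time order gives $\E e^{VS_1}\le(2e^{V/2})^{2K}\le e^{3KV}$. Hence $S_1\le5K$ except with probability $e^{-2KV}\le\delta^2$.

For the third, fix an estimate $(e,\ell)$ and put $z=Z_{e,\ell}-4\sqrt V$. In every step that uses it, $2^{-\ell}y_e^t\ge\sqrt{y_e^t}$. Also $B\sqrt V\ge\sqrt H$, which is the only use of the term $H/B^2$. It follows that
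\[
 \widehat\theta_e^t-\theta_e-p_e^t
 \le2^{-\ell}V^{-1/2}\Bigl(z-4\sqrt{\min\{y_e^t,H\}}\Bigr).
\]
Since $y_e^t\le1+m\le e^H$, a positive right side forces $z>0$ and $y_e^t\le e^{z^2/16}$. The weights $x_e^t/B_0$ of all such steps sum to at most $\omega=\min\{1,e^{z^2/16}/m\}$. The third inner product thus averages at most
\[
 S_2=V^{-1/2}\sum_{e,\ell}2^{-\ell}\omega_{e,\ell}(z_{e,\ell})_+ .
\]
For $z>0$ we have $z^2/16+\sqrt Vz\le Z^2/8$. Convexity of the exponential gives
\[
 \exp\bigl(2^{-\ell}\omega\sqrt V z_+\bigr)
 \le1+2^{-\ell}\omega e^{\sqrt Vz}\mathbf 1_{\{z>0\}}
 \le1+2^{-\ell}e^{Z^2/8}/m .
\]
The conditional expectation of $e^{Z^2/8}$ is less than two. Therefore $\E e^{VS_2}\le e^{4N/m}=e^{4K}$, and $S_2\le6K$ except with probability $\delta^2$.

By \eqref{eq:three}, the average $\bar x$ of the $x^t$ has loss at most $48K$ with probability at least $1-2\delta^2$.

\subsection{The final batch}
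Sample $\lceil3h\rceil$ assignments independently from the convex decomposition of $\bar x$. Their losses are nonnegative with mean at most $48K$. One of them has loss at most $96K$, except with probability $2^{-3h}\le\delta^2$. Batch $B$ takes fresh level-zero estimates, and the algorithm returns the empirically best sample. By \eqref{eq:valid}, all sampled values are estimated within $3K$ except with probability $\delta^2$. The loss is then at most $102K$, and the total failure probability is at most $4\delta^2\le\delta$.

The proof used only that the members of $\X$ are zero-one vectors with at most $K$ ones. This proves Theorem~\ref{thm:upper}, including its extension to set families.

\section{Constraints with hidden masks}\label{sec:family}
Write $m=2M$ and identify a nonbaseline label with an \emph{index} $a\in[M]$ and a \emph{bit} $\beta\in\{0,1\}$. Divide the blocks into $k$ stages. Each stage has $n$ groups of $D$ blocks, so it has $w=nD$ blocks and $K=kw$.

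Justesen codes \cite{justesen}, padded with zeros, give a constant $\rho>0$ with the following property. For every large $w$ there is a binary linear code $\mathcal C$ of length $w$, dimension at least $\rho w$ and distance greater than $3\rho w$. It can be constructed, and decoded from $r=\lfloor\rho w\rfloor$ errors, in polynomial time. We use the parameters
\[
\begin{array}{llll}
 \text{Theorem~\ref{thm:lower}:}& k=4B,& n=\lceil m^{1/4}\rceil,& D=1,\\[2pt]
 \text{Theorem~\ref{thm:poly}:}& k=B+1,& n=\lceil2/\rho\rceil,& D=m .
\end{array}
\]
In both cases put $\kappa=\lceil m^{1/8}\rceil$. Then $D\le r$, $\kappa=o(w)$ and $k\kappa=o(\sqrt M)$.

\subsection{Keys and masks}
\begin{lemma}[Private keys]\label{lem:key}
There are a constant $\eta>0$ and a linear map $\key:\mathcal C\to\{0,1\}^\kappa$ such that the key of a uniform codeword is uniform and independent of any $\eta w$ of its bits. Consequently, a procedure that adaptively inspects at most $\eta w$ bits behaves identically on a uniform codeword and on a uniform codeword with a prescribed key.
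\end{lemma}
\begin{proof}
It suffices that no nonzero parity of the key agrees on $\mathcal C$ with a parity of at most $\eta w$ bits. A random linear map violates this with probability at most $2^{\kappa-\rho w}\sum_{i\le\eta w}\binom wi$. This is less than one for small $\eta$ and large $m$. For the last assertion, each path of the procedure is an event on at most $\eta w$ bits.
\end{proof}

Let $G$ be the generator supplied by (OWF), with seed length $\kappa$. Cut its output into $k$ segments $G_1,\ldots,G_k$ of $3nM$ bits each. Let $F$ be a polynomial of degree less than $M$ over $\mathrm{GF}(2^{3nM})$, with its values truncated to $nM$ bits. For random $F$, the values at any $M$ distinct inputs are independent and uniform. The \emph{mask} of stage $j$ under keys $s_1,\ldots,s_{j-1}$ is
\begin{equation}\label{eq:mask}
 \alpha_j=F\bigl(G_j(s_1)\oplus\cdots\oplus G_j(s_{j-1})\bigr)\in\{0,1\}^{n\times M}.
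\end{equation}
It has one \emph{row} per group, which marks each index as allowed or forbidden.

Call a stage of an assignment \emph{locked} if its $w$ bits lie within distance $r$ of a codeword. Its key is then the key of that codeword. The set $\X$ consists of the assignments without baseline labels that satisfy two conditions.
\begin{enumerate}[label=\arabic*)]
\item All blocks of a group use the same index.
\item If stages $1,\ldots,j-1$ are all locked, every group of stage $j$ uses an index allowed by the mask \eqref{eq:mask} of their keys.
\end{enumerate}
After the first unlocked stage, every index is allowed. The \emph{possible rows} of a group are its rows under all key tuples, together with the row that allows everything.

\begin{lemma}[Few exceptional rows]\label{lem:spread}
For random $F$, the following hold with probability $1-o(1)$. Every possible row allows at least $M/4$ indices. For every group and every $S\subseteq[M]$ with $|S|\ge\sqrt M$, fewer than $d=\lceil32\log(eM/|S|)\rceil$ distinct possible rows allow less than a quarter of $S$.
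\end{lemma}
\begin{proof}
A uniform row allows less than a quarter of $S$ with probability at most $e^{-|S|/8}$. A stage presents at most $2^{k\kappa}\le e^{|S|/16}$ inputs to $F$. Taking $S=[M]$ gives the first assertion. Distinct rows come from distinct inputs, and $d\le M$. For a given group and size $|S|$, the second assertion therefore fails with probability at most
\[
 (eM/|S|)^{|S|}e^{-d|S|/16}\le e^{-|S|}.
\]
Sum over groups and sizes.
\end{proof}

Each of our two classes consists of the sets $\X$ whose $F$ satisfies this lemma. A description lists the code, the key map, a circuit for $G$, and the coefficients of $F$.

\subsection{Exact optimization}
\begin{lemma}\label{lem:opt}
Linear optimization over $\X$ and membership in $\X$ take polynomial time and at most $k$ evaluations of $G$.
\end{lemma}
\begin{proof}
Membership follows by decoding. To optimize, process the stages in order. Under the current mask, let $x_j^\circ$ take the best allowed index and the best bits in every group. A \emph{free completion} fills all later stages in the same way with every index allowed.

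If $x_j^\circ$ is unlocked, record the free completion of $(x_1^\circ,\ldots,x_j^\circ)$ as a candidate and stop. Otherwise let $\pi$ be its codeword. Call an allowed choice for stage $j$ an \emph{exit} if its distance from $\pi$ lies in $(r,r+D]$. An exit is unlocked, since its distance from any other codeword exceeds $3r-r-D\ge r$. For each group and index, sorting gives the best bits at each distance from $\pi$. Dynamic programming over the groups then gives the best exit. Record the free completion of $x_1^\circ,\ldots,x_{j-1}^\circ$ followed by this exit. Continue to stage $j+1$ with $x_j^\circ$ and its key. If all stages are locked, also record $(x_1^\circ,\ldots,x_k^\circ)$. Return the best candidate.

To prove optimality, consider a feasible $x$ that agrees with $x^\circ$ before stage $j$. If $x_j^\circ$ is unlocked, its candidate is at least as good as $x$. If $x_j$ lies within distance $r$ of $\pi$, replace it by $x_j^\circ$. This preserves the key and does not lower the value, so we may pass to stage $j+1$. In the remaining case, replace the groups of $x_j$ by those of $x_j^\circ$ one at a time. The value never decreases. The distance from $\pi$ starts above $r$, ends at most $r$, and changes by at most $D$ per replacement. Some choice along the way is an exit, so the exit candidate is at least as good as $x$.
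\end{proof}

\section{Lower bounds for bounded computation}\label{sec:hard}
Draw $F$ at random and draw independent uniform codewords $\pi_1,\ldots,\pi_k$. Put $s_j=\key(\pi_j)$ and let $\alpha_j$ be the resulting masks. Each mask is marginally uniform. Both hard instances have effects in $\{0,g\}$, where
\begin{equation}\label{eq:g}
 g=\varepsilon/r,\qquad \sigma^2/g^2=\Theta(\chi/k^2),
\end{equation}
and have known intercept zero. Call a cell \emph{high} if its effect is $g$. In each block exactly one allowed cell will be high. These \emph{planted} cells form a feasible assignment whose bits in stage $j$ are $\pi_j$. On the negligible event that a mask allows too few indices to plant them, use any convention.

An output with loss at most $\varepsilon$ has at most $r$ cells that are not high. By induction on $j$, its stage $j$ obeys $\alpha_j$, lies within distance $r$ of $\pi_j$, and has key $s_j$. Suppose that a PAC algorithm has cost at most $Q/4$ on the class. Stop it before any batch that would raise its setting count above $Q$. By Markov's inequality and Lemma~\ref{lem:spread}, the stopped algorithm finds all keys with probability at least
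\begin{equation}\label{eq:success}
 11/16-o(1).
\end{equation}

\subsection{One stage per batch}
We first isolate the cryptographic step. Consider an experiment that efficiently generates the cell means in stage $j$ from $\alpha_j$, $\pi_j$, private coins of that stage, and the earlier queries. It assigns each stage a \emph{break time} $\tau_j\in\{1,\ldots,B,\infty\}$. It may also declare a stage \emph{saturated}, and a saturated stage stays so. Whether $\tau_j=t$, and whether stage $j$ is saturated at batch $t$, must be efficiently decidable from $\alpha_j$, the coins of the stage, and the first $t$ plans. We require two properties.
\begin{description}
\item[Privacy.] Outside a negligible event, the readings of all batches before $\tau_j$ can be generated while using $\pi_j$ only through $s_j$ and at most $\eta w$ adaptively inspected bits.
\item[Hiding.] Suppose that $\alpha_j,\ldots,\alpha_k$ are replaced by uniform masks, independent of each other, the description, the codewords and the earlier stages. Then, with probability at least $1-p$, either $\tau_j=\infty$ or stage $j$ is saturated at batch $\tau_j$.
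\end{description}

\begin{lemma}\label{lem:hybrid}
Suppose that privacy and hiding hold and that more than $B$ stages always remain unsaturated. Then a polynomial-time $B$-batch algorithm finds all keys with probability at most $k^2p+o(1)$.
\end{lemma}
\begin{proof}
Let $\widehat s_i$ be the reported key of stage $i$. Let $A_i$ be the event that at least one of the following occurs.
\begin{enumerate}[label=(\alph*)]
\item $\tau_i=\infty$ and $G(\widehat s_i)=G(s_i)$.
\item Some stage $j>i$ has $\tau_j\le\min\{\tau_i,B\}$ and is unsaturated at batch $\tau_j$.
\end{enumerate}
Suppose that all keys are found and no $A_i$ occurs. Then every break time is at most $B$, and each unsaturated stage breaks strictly after all earlier stages. This is impossible for more than $B$ stages. It remains to bound the probability of $A_i$.

First replace $\pi_i$, in the means of stage $i$, by an independent uniform codeword. Keep $s_i$ in the masks. The event $A_i$ depends on the readings only through batches before $\tau_i$. By privacy and Lemma~\ref{lem:key}, its probability changes negligibly.

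Now the experiment and the event depend on $s_i$ only through $G(s_i)$. Given that string, a polynomial-size circuit can simulate the experiment with negligible sampling error and decide $A_i$. Replacing $G(s_i)$ by a uniform string therefore changes the probability negligibly. This string lies in the range of $G$ with negligible probability, which disposes of (a).

The inputs to $F$ in stages $j>i$ are now independent uniform strings of $3nM$ bits. For a pairwise independent $F$ with $nM$ output bits, the leftover hash lemma \cite{hill} places $(F,F(u))$ within total variation $2^{-nM}$ of $F$ paired with an independent uniform string. We may thus take all masks after stage $i$ to be independent and uniform. Hiding bounds the probability of (b) by $kp$. Sum over $i$.
\end{proof}

\subsection{The factor $H/B^2$}
Take the parameters of Theorem~\ref{thm:lower}, so each group is one block. In every block choose two distinct allowed indices $a^0,a^1$ uniformly. If the codeword bit of the block is $\beta$, plant the cell $(a^\beta,\beta)$ and call $(a^{1-\beta},1-\beta)$ its \emph{twin}. For each forbidden index, make one of its two cells high by a fair coin. All other effects, including that of the twin, are zero. Put
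\[
 q=\frac{\sigma^2\log m}{4g^2},\qquad \gamma=\eta/48,\qquad Q=\gamma wMqk/2 .
\]
By \eqref{eq:g}, $Q=\Theta(N\chi H/B^2)$.

Modify the experiment so that each twin has mean $g$ during its first $\lfloor q\rfloor$ settings. The learner is unlikely to notice. To see this, make the change one block at a time, conditioning on all hidden variables except the twin in that block. A query contains at most one cell of the block, whatever the value of $b$. Its readings can therefore be generated from an independent Gaussian tape for each cell, after adding the known means from other blocks. The change shifts the first $\lfloor q\rfloor$ entries of one tape, chosen uniformly from at least $M/5$. The chi-square divergence of this mixture is at most $5e^{qg^2/\sigma^2}/M=O(m^{-3/4})$. Over all blocks, the probability of finding the keys changes by $O(Km^{-3/8})=o(1)$.

Call a cell \emph{heavy} once the plans give it more than $q$ settings. Call a block \emph{hit} once $(a^0,0)$ or $(a^1,1)$ is heavy. Let $\tau_j$ be the first batch whose plan brings the number of hit blocks in stage $j$ above $\eta w$. A stage is saturated once it has more than $\gamma wM$ heavy cells. With at most $Q$ settings, at least $k/2=2B$ stages remain unsaturated.

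Until a block is hit, both $(a^0,0)$ and $(a^1,1)$ have mean $g$. Its codeword bit is therefore not needed, which proves privacy.

For hiding, let the mask be uniform. In each block reveal the set $W^\beta$ consisting of $a^\beta$ and the forbidden indices whose high cell has bit $\beta$. Given $W^0$ and $W^1$, all pairs $(a^0,a^1)\in W^0\times W^1$ are equally likely, independently across blocks. Outside a negligible event, all these sets have size at least $M/8$. Until a block is hit, its means are determined by $W^0$ and $W^1$.

Expose the heavy cells in order. In a block that has not been hit and has fewer than $M/16$ heavy cells, the next heavy cell causes a hit with conditional probability at most $16/M$. Among the first $\gamma wM$ heavy cells of the stage, at most $16\gamma w$ blocks receive $M/16$ or more. The other hits are dominated by a binomial variable of mean at most $16\gamma w$. This exceeds $32\gamma w$ with probability $e^{-\Omega(w)}$. Since $48\gamma=\eta$, hiding holds with negligible $p$.

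Lemma~\ref{lem:hybrid} contradicts \eqref{eq:success} and proves part 2 of Theorem~\ref{thm:lower}.

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Theorem~\ref{thm:upper} gives the upper bounds. Add the unconstrained set to the class. The lower bound in \eqref{eq:product}, which holds for Gaussian noise, supplies the terms $1$ and $h/K$. Theorem~\ref{thm:lower} supplies $H/B^2$ for every $\delta\le1/16$.

For the oracle statement, let $G$ be a uniformly random function. By Lemma~\ref{lem:opt}, the simulation in Lemma~\ref{lem:hybrid} evaluates $G$ at $O(k2^{\kappa/2})$ points. It cannot distinguish $G(s_i)$ from an independent string unless one of those points is $s_i$. Its advantage is thus $O(k2^{-\kappa/2})$. No other step used a bound on computation.
\end{proof}

\subsection{The polynomial factor}
Take the parameters of Theorem~\ref{thm:poly}, so $n$ is constant. Say that an index \emph{displays} a word in a group if its high cells there are those carrying the bits of the word. In stage $j$, choose $a^*$ uniformly among the indices allowed in all $n$ groups, and let it display $\pi_j$ in every group. Give every other index an independent uniform codeword, displayed in exactly the groups where that index is forbidden. All remaining effects are zero.

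Put $q=\eta^2\sigma^2/(16g^2)$. Let $\tau_j$ be the first batch whose plan brings the settings of index $a^*$ in stage $j$ above $\eta wq/2$. No stage is ever saturated.

Before $\tau_j$, at most $\eta w/2$ blocks have more than $q$ settings at index $a^*$. In any block, consider the first $\lfloor q\rfloor$ readings of each of the two cells with that index. Their laws under the two values of the bit are within total variation $g\sqrt{2q}/(2\sigma)<\eta/4$. Couple these laws maximally, independently across blocks. Except with probability $e^{-\Omega(w)}$, at most $\eta w/2$ couplings fail. Only these two kinds of blocks need their bits, which proves privacy.

Now let the masks of stages $j,\ldots,k$ be uniform. Then $\pi_j$ is used only in stage $j$, and it has the same law as the other codewords there. Given all effects, $a^*$ is uniform among the indices that display a word in every group, independently of the learner's transcript. Outside a negligible event there are at least $2^{-n-1}M$ such indices. At most $2Q/(\eta wq)$ indices receive more than $\eta wq/2$ settings. Hiding therefore holds with $p=O(Q/(wMq))$ plus a negligible term.

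Take $Q=cwMq/k^2$ with a small constant $c$, so that $k^2p\le1/2$. Lemma~\ref{lem:hybrid} again contradicts \eqref{eq:success}. By \eqref{eq:g}, $Q=\Theta(N\chi/k^5)$, which proves part 2 of Theorem~\ref{thm:poly}.

\section{What unlimited computation recovers}\label{sec:easy}
A learner that enumerates all keys can prepare for every mask at once. Lemma~\ref{lem:spread} shows that this adds few measurements. The arguments in this section apply to every $\theta\in\mathbb R^N$.

\subsection{Rank elimination under all masks}\label{sec:rank}
Take the class of Theorem~\ref{thm:lower}. Put $z_1=\max\{2,L_{B'-1}(H)\}$ and $z_{t+1}=\min\{H,e^{z_t}\}$. Stop at the first $T$ with $z_T=H$. Then $T\le B'$ and $z_t\ge2^{t-1}$.

For each block and each bit, keep a list of indices, initially $[M]$. Batch $t$ takes $q_t=\lceil A\chi4^tz_t\rceil$ fresh pairs for every listed cell, where $A$ is a large constant. If $t<T$, put $l=\lceil M/z_{t+1}^4\rceil$. For each possible row, retain the $l$ empirically best listed indices that it allows, or all of them if there are fewer. The new list is the union over rows. After batch $T$, return the empirically best feasible assignment that uses only listed cells.

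To bound a new list, we may assume that the old one has at least $4l$ members. Let $S$ be its best $4l$, and note that $4l\ge\sqrt M$. A row that allows a quarter of $S$ retains only members of $S$. By Lemma~\ref{lem:spread}, the other rows add $O(l\log z_{t+1})$ indices. The first batch costs $O(N\chi z_1)$, and the later batches cost
\[
 O\Bigl(N\chi\sum_{t=2}^T4^tz_t^{-3}\log z_t\Bigr)=O(N\chi).
\]

Fix an optimal assignment. In each block consider its bit and the row that governs it. Track the best true effect among the listed indices allowed by that row. If the current maximizer is discarded, $l$ retained allowed indices have estimates at least as large. The tracked value drops by at most the absolute error of that maximizer plus the mean of the $l$ largest absolute errors in the list. With $v_t^2=2\sigma^2/q_t$, Jensen's inequality for $u\mapsto e^{u^2/(4v_t^2)}$ bounds the expected drop by
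\[
 O\bigl(v_t\sqrt{\log(eM/l)}\bigr)=O(v_t\sqrt{z_t})=O\bigl(2^{-t}\varepsilon/(K\sqrt A)\bigr).
\]

Replace each optimal index by the best allowed index in its final list. The bits are unchanged, so the keys are unchanged and the assignment remains feasible. Final selection loses at most twice the sum over blocks of the largest absolute error. This has expectation $O(Kv_T\sqrt H)$. The total expected loss is $O(\varepsilon/\sqrt A)$. Markov's inequality proves part 1 of Theorem~\ref{thm:lower}.

\subsection{Valuing an index before identifying its bits}
Take the class of Theorem~\ref{thm:poly} and put $\Delta=\varepsilon/(14K)$. To \emph{resolve} a cell, take $O(\chi\log N)$ pairs. With a large enough constant, all resolved cells have error at most $\Delta$ with probability $1-o(1)$.

Fix a group, an index $a$ and a reference word $\pi$. For real $\lambda$ define
\[
 \Psi_\theta(\lambda)=\sum_{i}\max\{\theta_{i,(a,\pi_i)},\ \theta_{i,(a,1-\pi_i)}+\lambda\},
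\]
where $i$ ranges over the $D$ blocks of the group. The best value of the index is $\Psi_\theta(0)$, whatever $\pi$ is. Its best value at distance exactly $d$ from $\pi$ is $\min_\lambda\{\Psi_\theta(\lambda)-\lambda d\}$.

Batch one takes one pair for every cell, giving a vector $Y$. With probability $1-o(1)$, all its errors are at most $R=O(\Delta\sqrt{\chi\log N})$. In every group the batch also draws two independent samples of $J=\lceil A\chi\log^2N\rceil$ uniform blocks and resolves all their cells. Since $\chi^2=D$, it costs $O(N\log^3N)$.

Estimate $\Psi_\theta$ by $\Psi_Y$ plus $D/J$ times the sum, over one sample, of the summands of $\Psi_\theta-\Psi_Y$. Use the resolved values in place of $\theta$, which contributes error at most $D\Delta$. Each summand is bounded by $R$ in magnitude. It is piecewise linear in $\lambda$ and constant on either side of its two breakpoints. Hoeffding's inequality at the $2D$ breakpoints bounds the sampling error by $D\Delta$ for large $A$. Thus, for reference words independent of the sample, all these functions are estimated within $2D\Delta$, uniformly over groups, indices and $\lambda$, with probability $1-o(1)$.

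Use the first sample to rank the indices of each group by their best values. The \emph{leader} of a row is its highest-ranked allowed index. Apply Lemma~\ref{lem:spread} to the top $\lceil\sqrt M\rceil$ indices. It shows that the possible rows of a group have $O(\sqrt M)$ leaders in total. Batch two resolves all their cells, at cost $O(K\sqrt M\chi\log N)=O(N\log N)$. A leader with its empirically best bits is within $6D\Delta$ of the best allowed choice for the group.

Now follow the procedure of Lemma~\ref{lem:opt}, using leaders for each $x_j^\circ$ and for the free completions. The codewords it meets are independent of the second sample. Use that sample in the dynamic program to choose an index and a distance for every group of each exit. Batch three resolves the chosen indices, after which we take their empirically best bits at the chosen distances. Each resulting exit is within $6w\Delta$ of the best exit.

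Repeat the exchange argument of Lemma~\ref{lem:opt}. Each replacement of a group now loses at most $6D\Delta$. Every group is replaced at most once, and the exit loses a further $6w\Delta$. Some candidate therefore has loss at most $12K\Delta$. All cells of all candidates have been resolved, so the empirically best candidate has loss at most $14K\Delta=\varepsilon$.

Only batch two enumerates keys. To avoid this, replace it by $k$ batches. The $j$th resolves the leaders of stage $j$ under the current mask, if there is one, and under the row that allows everything. Its readings determine $x_j^\circ$ and hence the next mask. This algorithm runs in polynomial time and uses $k+2=B+3$ batches. Part 1 of Theorem~\ref{thm:poly} follows.

\section{Discussion}
An efficient optimizer is enough to recover the fully adaptive order of the unconstrained product, under every constraint and at every confidence level. Under (OWF), it is not enough to recover the batch law. In the dimensions of Theorem~\ref{thm:lower}, any constant number of batches leaves a polynomial-time learner with the worst-case order of one batch. The saving grows as $B^2$ until either the adaptive rate or the confidence term is reached.

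The lower bounds have a limited scope. The constraints were designed to be hard, and we do not know whether a similar gap occurs for matchings or paths. The conditional bounds concern bit operations and do not cover unit-cost real arithmetic, although the oracle bound does. Our rates count settings and allow every block to be active. We have not determined how sparsity changes them. In particular, we do not settle the question in \cite{pengyang} about polynomial time for the unconstrained sparse problem at $\chi=1$ and exponentially small $\delta$.

\end{document}
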